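# A Short Analysis of SVM with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Campbell and Girolami [11] proved that the objective function of the indefinite SVM of Luss and d'Aspremont [7] is differentiable, computed its gradient, and showed that this gradient is Lipschitz continuous with constant $\lambda_{\max}(K_0)+nC^2/\rho$. This paper gives a shorter proof, with the same constant. The main idea is to freeze the proxy kernel at one point and complete a square. The resulting identity traps the objective function between its linearization and an explicit lower bound, and both assertions follow from these two bounds. The proof needs no theorem on optimal value functions, no compactness, and no estimate of how the proxy kernel varies. We also recover the convergence rates of the gradient methods and determine the best constant of this form.

## 1 Introduction

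Support vector machines (SVM) are trained by convex quadratic programming when the kernel matrix is positive semi-definite (PSD). Many useful similarity measures, such as sequence alignment scores, give indefinite matrices instead. Luss and d'Aspremont [7] restore convexity by learning a PSD proxy for the given matrix $K_0$ together with the classifier. They treated the resulting objective function as non-smooth, and Chen and Ye [3] maximized it by semi-infinite programming.

Ying, Campbell and Girolami [11] discovered that this function has a Lipschitz continuous gradient, so that Nesterov's method [9, 10] applies to it. Their proof has two separate parts. For differentiability, they confine the proxy kernel to a compact set, prove that it is unique, and invoke Danskin's theorem [4]. For Lipschitz continuity, they bound the distance between the proxy kernels at two points, either by optimality conditions or by a matrix perturbation inequality [1], and insert this bound into the gradient formula.

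In this paper both parts come from one computation. We keep a single proxy kernel and ask how much is lost by using it at another point. Completing a square shows that the loss is of second order, with an explicit constant. Differentiability is then immediate, and Lipschitz continuity follows by applying the bound to three points. The ingredients are classical, and Section 4.3 credits them. The contribution is the shorter route to the theorem.

Section 2 recalls the formulation, and Section 3 contains the entire proof. Section 4 treats the algorithms and compares the proof with earlier ones. Section 5 finds the optimal constant.

## 2 Indefinite SVM Classification

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle_F=\mathbf{Tr}(AB)$ and norm $\|\cdot\|_F$. The notation $A\succeq0$ means that $A$ is PSD. Vectors carry the Euclidean inner product and norm. The matrix $A_+$ is obtained from $A\in\mathcal S^n$ by replacing its negative eigenvalues with zero. Diagonalizing $A$ shows that
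$$A=P-N,\qquad P=A_+\succeq0,\qquad N\succeq0,\qquad \langle P,N\rangle_F=0. \tag{1}$$
Recall also that $\langle K,N\rangle_F=\mathbf{Tr}(N^{1/2}KN^{1/2})\ge0$ whenever $K,N\succeq0$.

Fix $K_0\in\mathcal S^n$, parameters $C,\rho>0$ and labels $\mathbf y\in\{\pm1\}^n$. Let $e$ be the all-ones vector and let $Y=\mathrm{diag}(\mathbf y)$, which is an orthogonal matrix. The indefinite SVM [7] maximizes, over $\mathcal Q_1=\{\alpha\in\mathbb R^n:\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\}$, the *objective function*
$$f(\alpha)=\min_{K\succeq0}\mathcal L(\alpha,K),\qquad \mathcal L(\alpha,K)=\alpha^\top e-\tfrac12\alpha^\top YKY\alpha+\rho\|K-K_0\|_F^2 .$$
We regard $f$ as a function on all of $\mathbb R^n$. With $A(\alpha)=K_0+Y\alpha\alpha^\top Y/(4\rho)$, expanding the penalty gives
$$\mathcal L(\alpha,K)=\alpha^\top e+\rho\|K_0\|_F^2+\rho\|K\|_F^2-2\rho\langle K,A(\alpha)\rangle_F. \tag{2}$$

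## 3 Differentiability of the Objective Function

Define the candidate gradient and the error of the corresponding linearization by
$$g(\alpha)=e-YA(\alpha)_+Y\alpha,\qquad \Delta(\alpha,\beta)=f(\alpha)+\langle g(\alpha),\beta-\alpha\rangle-f(\beta).$$
We need only one lemma.

**Lemma 1.** *For all $\alpha,\beta\in\mathbb R^n$,*
$$0\le\Delta(\alpha,\beta)\le\Big[\frac{\lambda_{\max}(A(\alpha)_+)}{2}+\frac{\|\alpha+\beta\|^2}{16\rho}\Big]\|\beta-\alpha\|^2 .$$

*Proof.* Write $A(\alpha)=P-N$ as in (1), and put $D=A(\beta)-A(\alpha)$ and $h=\beta-\alpha$. Substituting $A(\beta)=P+D-N$ in (2) and completing the square, we get
$$\mathcal L(\beta,K)=c+\rho\|K-P-D\|_F^2+2\rho\langle K,N\rangle_F, \tag{3}$$
where $c$ does not depend on $K$. The right-hand side is at least $c$ for every $K\succeq0$, and it equals $c+\rho\|D\|_F^2$ at $K=P$. Hence
$$0\le\mathcal L(\beta,P)-f(\beta)\le\rho\|D\|_F^2. \tag{4}$$
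The case $\beta=\alpha$ says that $f(\alpha)=\mathcal L(\alpha,P)$. Expanding the quadratic $\mathcal L(\cdot,P)$ about $\alpha$ therefore gives
$$\Delta(\alpha,\beta)=\tfrac12h^\top YPYh+\big[\mathcal L(\beta,P)-f(\beta)\big].$$
The first term lies between $0$ and $\frac12\lambda_{\max}(P)\|h\|^2$. The second is bounded by (4), in which $\|D\|_F\le\|\alpha+\beta\|\|h\|/(4\rho)$ because $4\rho D$ is the symmetric part of $Y(\alpha+\beta)h^\top Y$. $\square$

The next two statements are Theorems 1 and 2 of [11].

**Theorem 1.** *The function $f$ is differentiable on $\mathbb R^n$, with*
$$\nabla f(\alpha)=e-Y\big(K_0+Y\alpha\alpha^\top Y/(4\rho)\big)_+Y\alpha .$$

*Proof.* By Lemma 1, $\Delta(\alpha,\beta)=\mathcal O(\|\beta-\alpha\|^2)$ as $\beta\to\alpha$. $\square$

Let $L=\lambda_{\max}(K_0)+nC^2/\rho$. This number is positive when $K_0$ is indefinite. We allow every $K_0\in\mathcal S^n$ for which $L\ge0$, as a Lipschitz constant must be.

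**Theorem 2.** *For all $\alpha,\beta\in\mathcal Q_1$ we have $\|\nabla f(\beta)-\nabla f(\alpha)\|\le L\|\beta-\alpha\|$.*

*Proof.* Put $r=C\sqrt n$ and $\delta=\|\beta-\alpha\|$, and assume $\delta>0$. Since $\alpha,\beta\in[0,C]^n$, each of $\|\alpha\|$, $\|\beta\|$ and $\delta$ is at most $r$. Thus the eigenvalues of $A(\alpha)$ and $A(\beta)$ are at most $\mu=\lambda_{\max}(K_0)+r^2/(4\rho)$. We may assume $\mu\ge0$, since otherwise both gradients equal $e$.

By the definition of $\Delta$, every $w\in\mathbb R^n$ satisfies
$$\langle g(\beta)-g(\alpha),w\rangle=\Delta(\alpha,\beta)+\Delta(\beta,\beta+w)-\Delta(\alpha,\beta+w). \tag{5}$$
Choose $w$ of length $\delta$ so that the left-hand side is $\delta\|g(\beta)-g(\alpha)\|$. Then $\|2\beta+w\|\le2r+\delta$, and the parallelogram law gives $\|\alpha+\beta\|^2\le4r^2-\delta^2$. Apply the upper bound of Lemma 1 to the first two $\Delta$'s and the lower bound to the third. Dividing by $\delta^2$, we obtain
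$$\frac{\|g(\beta)-g(\alpha)\|}{\delta}\le\mu+\frac{4r^2-\delta^2+(2r+\delta)^2}{16\rho}=\lambda_{\max}(K_0)+\frac{3r^2+r\delta}{4\rho}. \tag{6}$$
Since $\delta\le r$, this is at most $L$. $\square$

The derivation of (6) works for any two points of a ball of radius $r$ about the origin, provided $r$ is large enough that $\mu\ge0$. So $f$ is continuously differentiable on all of $\mathbb R^n$. Note also that we did not assume the formula $A(\alpha)_+$ for the optimal proxy kernel, which is due to [7]. It came out as the case $\beta=\alpha$ of (4).

## 4 Smooth Optimization Algorithms

From now on we assume $\lambda_{\max}(K_0)\ge0$ and set
$$L_*=\lambda_{\max}(K_0)+\frac{3nC^2}{4\rho}<L .$$
Lemma 1 gives directly
$$0\le\Delta(\alpha,\beta)\le\tfrac{L_*}{2}\|\beta-\alpha\|^2\qquad\text{for all }\alpha,\beta\in\mathcal Q_1. \tag{7}$$
This is the inequality that convergence proofs use. In [11] the upper bound is obtained, with $L$, by integrating the estimate of Theorem 2. Below, $\alpha^*$ denotes a maximizer of $f$ on $\mathcal Q_1$.

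### 4.1 Projected Gradient Method

Given $\alpha_0\in\mathcal Q_1$ and $\gamma>0$, let $\alpha_{k+1}$ be the point of $\mathcal Q_1$ nearest to $\alpha_k+\nabla f(\alpha_k)/\gamma$. The standard argument (see [9]) turns (7) into the following result, which is Theorem 3 of [11] when $\gamma\ge L$.

**Theorem 3.** *If $\gamma\ge L_*$, then $f(\alpha_{k+1})\ge f(\alpha_k)+\frac\gamma2\|\alpha_{k+1}-\alpha_k\|^2$ for $k\ge0$, and*
$$f(\alpha^*)-f(\alpha_k)\le\frac{\gamma}{2k}\|\alpha_0-\alpha^*\|^2\qquad\text{for }k\ge1.$$

*Proof.* The point $\alpha_{k+1}$ maximizes $q(\beta)=f(\alpha_k)+\langle\nabla f(\alpha_k),\beta-\alpha_k\rangle-\frac\gamma2\|\beta-\alpha_k\|^2$ over the convex set $\mathcal Q_1$. Hence $q(\alpha_{k+1})\ge q(\beta)+\frac\gamma2\|\beta-\alpha_{k+1}\|^2$ for $\beta\in\mathcal Q_1$. By (7), we have $f(\alpha_{k+1})\ge q(\alpha_{k+1})$ and $q(\beta)\ge f(\beta)-\frac\gamma2\|\beta-\alpha_k\|^2$. Consequently
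$$f(\beta)-f(\alpha_{k+1})\le\tfrac\gamma2\big(\|\beta-\alpha_k\|^2-\|\beta-\alpha_{k+1}\|^2\big).$$
Taking $\beta=\alpha_k$ proves the first claim. For the second, take $\beta=\alpha^*$, sum over the first $k$ steps, and use the monotonicity just proved. $\square$

### 4.2 Nesterov's Smooth Optimization Method

Nesterov's scheme [10] maximizes a concave function with Lipschitz continuous gradient over a compact convex set, with error $\mathcal O(1/k^2)$ after $k$ steps. The lower bound in Lemma 1 shows that $f$ is concave, and Theorem 2 supplies the other hypothesis. The accelerated algorithm of [11, Section 4.2] thus keeps its guarantee. By Theorem 4 below, it may also be run with $L_*$ in place of $L$.

### 4.3 Related Work and Discussion

The closest work is [11]. Table 1 shows what becomes of each step of its proof. Liu et al. [6] later proved an analogous smoothness theorem for a related kernel learning model, and they too begin by confining the learned matrix to a bounded set.

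| Step | Proof in [11] | Present proof |
|---|---|---|
| Optimal proxy kernel | quoted from [7] | case $\beta=\alpha$ of (4) |
| Compact domain for $K$ | Lemma 1 there | not needed |
| Uniqueness of the minimizer | optimality conditions | not needed |
| Differentiability | Danskin's theorem | Lemma 1 and the definition of the derivative |
| Variation of the proxy kernel | Lemma 3 there | not needed |
| Lipschitz gradient | splitting into two matrix estimates | Lemma 1 and (5) |
| Inequality (7) | integration of the gradient | special case of Lemma 1 |

Table 1: The steps of the two proofs.

The shortest other route we know rests on Moreau's theory [8]. One writes $f(\alpha)=\alpha^\top e+\rho\|K_0\|_F^2-\rho\|A(\alpha)_+\|_F^2$ and quotes two facts: the function $\frac12\|A_+\|_F^2$ has gradient $A_+$, and the map $A\mapsto A_+$ is non-expansive. One then applies the chain rule and splits the gradient difference as in [11], where the use of the second fact is already pointed out. However, the two quoted facts are the matrix versions of the two theorems to be proved, and a complete account must establish them. Section 3 uses neither. It does not even use the continuity of $A\mapsto A_+$, because its only matrix computation takes the positive part of a single matrix.

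The devices in our proof are known. Equation (1) is Moreau's decomposition for the PSD cone, and $2\rho N$ in (3) is the Lagrange multiplier of the constraint $K\succeq0$. Inequality (4) is a form of the familiar two-sided quadratic estimate for the squared distance to a convex set. Deducing smoothness from quadratic bounds on both sides is the principle behind Lasry–Lions regularization [5]; see also [9, Theorem 2.1.5]. Equation (5) is the three-point identity of Chen and Teboulle [2], and its use with $\|w\|=\|\beta-\alpha\|$ appears, for example, in Wachsmuth and Wachsmuth [12, Theorem 3.1]. Our observation is that the two-sided estimate can be made directly in the variable $\alpha$, where it yields the whole result of [11], constant included.

## 5 Optimality of the Lipschitz Constant

The two estimates in the proof of [11, Theorem 2] add up to $L_*$, although the theorem there is stated with $L$. Our argument also reaches $L_*$, and an example shows that one can go no further.

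**Theorem 4.** *The gradient of $f$ is Lipschitz continuous on $\mathcal Q_1$ with constant $L_*$. For every even $n$ and all $\lambda,C,\rho>0$, there are labels and an indefinite $K_0$ with $\lambda_{\max}(K_0)=\lambda$ for which no smaller constant is valid.*

*Proof.* Cut the segment from $\alpha$ to $\beta$ into $m$ equal pieces, apply (6) to each, and add the resulting bounds on the gradient differences. This gives the constant $L_*+r\|\beta-\alpha\|/(4\rho m)$, which tends to $L_*$ as $m\to\infty$.

For the example, take equally many labels of each sign and $K_0=\lambda(2\mathbf y\mathbf y^\top/n-I)$, whose eigenvalues are $\pm\lambda$. For $0\le t\le C$ we have $te\in\mathcal Q_1$ and $Y(te)=t\mathbf y$. The vector $\mathbf y$ is an eigenvector of $A(te)$ with the positive eigenvalue $\lambda+nt^2/(4\rho)$. Theorem 1 therefore gives
$$\nabla f(te)=\Big(1-\lambda t-\frac{nt^3}{4\rho}\Big)e .$$
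The scalar factor has derivative $-L_*$ at $t=C$, so every Lipschitz constant on $\mathcal Q_1$ is at least $L_*$. $\square$

## 6 Conclusion

We have derived the smoothness theorem of Ying, Campbell and Girolami from one completed square. It shows that a frozen proxy kernel stays optimal up to an explicit second-order error. The gradient formula, the Lipschitz constant and the inequality behind the convergence rates all follow from that bound, without comparing the proxy kernels at different points.
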